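# Sharp lower bounds for extended level bundle methods centered at the current iterate

Claude

*Autonomous unpublished manuscript*

**Abstract** Extended level bundle methods solve convex mixed-integer problems by projecting a stability center onto a level set of the cutting-plane model. We show that, when the center is the current iterate, projecting can be as slow as any other way of choosing a point in that set. Consider problems with $p$ binary variables, $d$ continuous variables and no nonlinear constraint. Let $\kappa=LD/\varepsilon$, where the Lipschitz constant $L$ and the diameter $D$ refer to the continuous variables. For fixed $d\ge3$ and an initial gap at most $LD$, every selection rule stops after $O(2^p\kappa^{(d-1)/2})$ oracle calls. We construct instances attaining this order for every $\ell_q$-norm, provided that $\kappa$ is large and $p\ge4\log_2\kappa$. For the $\ell_1$ and $\ell_\infty$ norms we also force $2^p\kappa^{(1/2-o(1))d}$ calls on a box, for every $p\ge0$, when $\kappa$ is superpolynomial in $d$ and $\log\log\kappa=o(d)$. Ties in the $\ell_\infty$-norm are broken by Euclidean distance, and all other ties arbitrarily.

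**Keywords** Mixed-integer programming · Level bundle method · Worst-case complexity

## 1 Introduction

When function evaluations are expensive, an algorithm for convex *mixed-integer nonlinear programming* (MINLP) is judged by its number of oracle calls. In this work we study that number for problems of the form

$$f_{\min}:=\min_{x\in X}f(x),\qquad X=\{(z,y):\ z\in\{0,1\}^p,\ y\in X_z\},\tag{1}$$

where $f:\mathbb R^{p+d}\to\mathbb R$ is convex and each *fiber* $X_z\subset\mathbb R^d$ is convex and compact.

To save oracle calls, de Oliveira [5] extended the level method of Lemaréchal, Nemirovskii and Nesterov [9] to mixed-integer sets. Each new iterate is a point of a level set nearest to a stability center. The $\ell_1$ and $\ell_\infty$ norms keep the subproblem linear, and they have also been used to regularize outer approximation [3]. Two of the four variants tested in [5] combine these norms with the center rule of [9], which takes the *current iterate* as center.

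The convergence proof in [5] applies to any point of the level set and rests on a packing argument. No iteration bound exploiting the regularization is given; this is item (i) in [5, §3]. The Euclidean method needs $O(\kappa^2)$ calls when $p=0$ [9], so one might hope for $2^p$ times a polynomial in $\kappa$ and $d$. We show that this fails for the current iterate rule.

- Any selection rule needs at most $2^p(C\kappa)^{(d-1)/2}$ calls if $d\ge2$ and the initial gap is at most $LD$ (Theorem 1).
- For fixed $d\ge3$, large $\kappa$ and $p\ge4\log_2\kappa$, the current iterate rule attains this order in every $\ell_q$-norm (Theorem 2).
- For $\ell_1$ and $\ell_\infty$, asymptotically the same exponent occurs on a box, even without integer variables, in the range of $\kappa$ given in the abstract (Theorem 3).

The lower bounds are our main contribution. They use the tie convention stated in Section 2, and they hold even when the algorithm is given $f_{\min}$.

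The closest earlier lower bounds concern unregularized methods. Nemirovskii's example [11, §3.3.2] forces $2^{\Omega(d)}\log(1/\varepsilon)$ steps of Kelley's method. Zhang and Sun [12] use packings of spherical caps to obtain exponents close to $d/2$ for dual dynamic programming. Hijazi, Bonami and Ouorou [7] force outer approximation to enumerate $\{0,1\}^p$, and we borrow their quadratic function. In these examples an iterate may jump anywhere, whereas ours must always move to a nearest point.

For Euclidean projections onto nested convex sets, the length of such a path is studied in [1]. Helices are used in [4] to build long curves satisfying a cone condition, and a related device appears in our Lemma 4. Our bounds concern a specific method: see [2] for bounds valid for all methods, and [10] for level-type methods with other selection rules in non-Euclidean geometry.

The remainder of the paper is arranged as follows. Section 2 recalls the algorithm and proves the upper bound. Section 3 gives the matching instances, Section 4 treats boxes, and Section 5 closes with some comments.

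## 2 Setting and algorithm

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_q$-norm. Let $L$ bound the Euclidean norm of the $y$-part of the subgradients of $f$ on $X$, and let $D$ be the Euclidean diameter of $\bigcup_zX_z$. Fix $\gamma\in(0,1)$ and put $\theta=1-\gamma$. For problem (1), Algorithm 1 of [5] reads as follows.

**Algorithm 1**

**Step 0.** Take $\varepsilon>0$, $x^0\in X$ and $f_{\rm low}\le f_{\min}$. Call the oracle at $x^0$, store its linearization (*cut*), set $k=0$ and open a cycle.

**Step 1.** Set $\mathtt O=\min_{j\le k}f(x^j)-f_{\rm low}$. Stop if $\mathtt O\le\varepsilon$.

**Step 2.** Let $\Delta$ be the value of $\mathtt O$ at the opening of the current cycle. If $\mathtt O\le\theta\Delta$, open a new cycle; any cuts but the newest may then be discarded.

**Step 3.** Let $\mathbb X^k$ be the set of points of $X$ at which all stored cuts are at most $f_{\rm lev}=f_{\rm low}+\gamma\mathtt O$. If it is empty, set $f_{\rm low}\leftarrow f_{\rm lev}$ and return to Step 1.

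**Step 4.** Choose $x^{k+1}\in\mathbb X^k$, call the oracle, store the cut, increase $k$ and return to Step 1.

The *current iterate rule* is

$$x^{k+1}\in\arg\min_{x\in\mathbb X^k}\|x-x^k\|.\tag{2}$$

For $q=\infty$ we take, among the solutions of (2), one that is nearest to $x^k$ in the Euclidean norm. All other ties may be broken arbitrarily.

An instance has *ratio at most* $\kappa\ge1$ if $LD/\varepsilon\le\kappa$ and the initial value of $\mathtt O$ is at most $LD$. Dilating the $y$-space does not change $LD$.

### 2.1 Complexity analysis

The following count adapts Dudley's argument [6] for approximating convex bodies. It holds however $x^{k+1}\in\mathbb X^k$ is chosen.

**Lemma 1** *Let $d\ge2$. A cycle opened with gap $\Delta$ computes at most $1+(CLD/\Delta)^{(d-1)/2}$ points in each fiber, where $C$ depends only on $\gamma$.*

*Proof* List these points in order as $(z,y_i)$. Let $g_i$ be the $y$-part of the subgradient and let $e_i=f(z,y_i)-f_{\rm low}$. When a later point $y_j$ is computed, we have $\theta\Delta<\mathtt O\le e_i$. The level constraint and convexity give, for $i<j$,

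$$\langle g_i,y_j-y_i\rangle\le-\theta e_i,\qquad\langle g_j,y_i-y_j\rangle\le e_i-e_j.\tag{3}$$

Discard the last point. The others satisfy $e_i>\theta\Delta$ and $\delta_i:=\theta e_i/|g_i|\in[\theta e_i/L,D]$. Group them by the conditions

$$e\le e_i<(1+\theta/8)e,\qquad\delta<\delta_i\le2\delta,$$

where $e=\theta\Delta(1+\theta/8)^a$ and $\delta=2^{-b}D$ for integers $a\ge0$ and $b\ge1$.

Put $n_i=g_i/|g_i|$. For $i<j$ in one group, (3) yields

$$\langle n_i,y_j-y_i\rangle\le-\delta,\qquad\langle n_j,y_i-y_j\rangle\le\delta/4.$$

Hence the points $y_i+Dn_i$ have squared mutual distances at least $4D\langle n_i-n_j,y_i-y_j\rangle\ge3D\delta$. Their distances to the convex hull $H$ of the group lie in $[D-\delta/4,D]$.

The balls of radius $r=\sqrt{D\delta}/2$ around these points are therefore disjoint and lie in the shell $D-2r\le\operatorname{dist}(\cdot,H)\le D+r$. By monotonicity of the surface area of convex bodies, the volume of this shell is at most $3r$ times the area of a sphere of radius $3D$. The group thus has at most $3d(36D/\delta)^{(d-1)/2}$ points. Summing two geometric series, over $\delta\ge\theta e/(2L)$ and then over $e$, proves the claim. □

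**Theorem 1** *Let $d\ge2$. On an instance of (1) of ratio at most $\kappa$, Algorithm 1 makes at most $2^p(C\kappa)^{(d-1)/2}$ oracle calls under any selection rule, where $C$ depends only on $\gamma$.*

*Proof* The opening gaps of successive cycles lie in $(\varepsilon,LD]$, and each is at most $\theta$ times the previous one. Sum Lemma 1 over cycles and fibers. □

**Remark 1** Suppose that $q=2$ and that a center $(\hat z,\hat y)\in X$ is kept fixed during each cycle. The classical argument [8] then applies in each fiber: successive points satisfy
$$|y_{i+1}-\hat y|^2\ge|y_i-\hat y|^2+|y_{i+1}-y_i|^2,$$
and $|y_{i+1}-y_i|\ge\theta^2\Delta/L$ by (3). This gives $O(2^p\kappa^2)$ calls. The Euclidean case of Theorem 2 is thus caused by moving the center. □

## 3 Matching instances: general $\ell_q$ stability functions

We make the algorithm visit a fine net of a paraboloid and enumerate at least half of the binary vectors at every net point. A comparatively small family of *guide fibers* carries the iterate from one net point to the next. Each guide fiber fixes only a few coordinates, so it can be reused many times.

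### 3.1 Building the instance

Fix $d\ge3$ and $q\in[1,\infty]$, and let $K$ be a large even integer. Write $y=(u,h)\in\mathbb R^{d-1}\times\mathbb R$, let $e_h$ be the last unit vector, and set

$$r=2\cdot10^6d^2K,\qquad T=2dr,\qquad\pi(u)=1000|u|^2/r^2,\qquad G(y)=\pi(u)-h.$$

All points below satisfy $\|u\|_\infty\le6drK$. On that region

$$\|\nabla\pi\|_1\le0.01,\qquad\|\nabla G\|_1\le1.01.\tag{4}$$

*Blocks and stops.* Split the coordinates of $u$ into blocks $1,\dots,J$ of sizes $n_i\in\{2,3\}$, with at most one block of size 3. For each block take a Hamiltonian cycle of the grid $\{0,\dots,K-1\}^{n_i}$. Dilate it by $3T$ if $i=1$ and by $r$ otherwise, obtaining a closed polygon $\Gamma_i$. Block 1 is the *clock*.

All $N_1=K^{n_1}$ grid nodes of $\Gamma_1$ are *stops*. For $i\ge2$ choose distinct primes $N_i\in(K^{n_i}/2,K^{n_i}]$. Then choose $N_i$ nodes of $\Gamma_i$ as stops, so that consecutive stops are one or two edges apart. On each polygon the stops are numbered cyclically, with stop $0$ at the origin. The $N_i$ are pairwise coprime, and

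$$M:=N_1\cdots N_J\ge2^{-d}K^{d-1}.$$

*Motion.* Write a time $t\in\mathbb Z$ as $t=(\rho-1)T+\tau$ with $1\le\tau\le T$. During *round* $\rho$, each block travels along its polygon from stop $\rho-1$ to stop $\rho$.

The clock moves at speed 3 throughout. Block $i\ge2$ is *active* for $2r(i-1)<\tau\le2ri$. During that period it moves at unit speed and waits once it has arrived. In particular, only the clock moves during the first and last $2r$ time steps of a round.

Let $u_t$ be the position at time $t$, and put $\bar y_t=(u_t,\pi(u_t))$ and $v_\rho=\bar y_{\rho T}$. By the Chinese remainder theorem, the $u$-parts of $v_0,\dots,v_{M-1}$ are distinct points of $r\mathbb Z^{d-1}$.

*Guide points.* For $g=\nabla G(v_\rho)$, let $w_\rho$ have entries $\operatorname{sign}(g_j)|g_j|^{1/(q-1)}$. For $q=1$ take $w_\rho=-e_h$, and for $q=\infty$ take $w_\rho=\operatorname{sign}g$. The last entry of $w_\rho$ is $-1$, and its $i$th block depends only on $\rho\bmod N_i$. Moreover, with $\|\cdot\|_*$ the dual norm,

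$$\|w_\rho\|_\infty=1,\qquad\|w_\rho\|\le1.01,\qquad\langle g,w_\rho\rangle=\|g\|_*\|w_\rho\|.\tag{5}$$

Call $t$ a *guide time* if $\tau\ge10$. For such $t$, obtain $b_t$ from $\bar y_t$ by subtracting 5 from $h$ and adding to each block $i$ the $i$th block of $5\alpha_iw_\rho$. Here $\alpha_1=\tau/T$, and for $i\ge2$ the number $\alpha_i\in[0,1]$ is the elapsed fraction of the active period of block $i$ in the current round. Thus

$$b_{\rho T}=v_\rho+5w_\rho,\qquad\|b_t-\bar y_t\|_\infty\le5,\qquad4.95\le G(b_t)\le5.05.\tag{6}$$

In one time step within a round, $h$ changes by at most $0.03$, and the added vector changes by at most $0.01$ in norm.

*Labels.* The coordinates *pinned* at time $t$ are $h$, the clock and the active block, if there is one. The *label* of $t$ consists of:

- the residue $t\bmod N_1T$;
- the residue $\rho\bmod N_i$, if block $i$ is active;
- the integer $|u_t'|^2/r^2$, where $u'_t$ is the unpinned part of $u_t$.

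The label determines which coordinates of $b_t$ are pinned, and their values. There are $O_d(K^8)$ labels.

*The problem.* Assume that there are at most $2^{p-1}$ labels. To each label of a guide time in $[1,(M-1)T]$ assign its own binary vector. Its fiber is the convex hull of the points $b_t$ with that label and with $t$ in that range. All other binary vectors are *main*, and have the fiber

$$V=\operatorname{conv}\{v_0,\dots,v_{M-1},(0,200/\theta)\}.$$

Then $X$ is the set of mixed-binary points of the polytope $\operatorname{conv}X$. Define

$$f(z,y)=\max\Big\{0,\ 1+\frac{\theta}{200}G(y)+2\sum_{j=1}^p(z_j^2-z_j)\Big\}.$$

We have $f_{\min}=0$. Take $f_{\rm low}=0$, $\varepsilon=1/2$ and $x^0=(z,v_0)$ with $z$ main.

Finally, dilate the $y$-space by $100p$. We continue to calculate in the original units, in which changing $z$ adds at most $0.01$ to a distance.

### 3.2 Following the iterates

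Call *planned* the points $(z,v_\rho)$ with $z$ main and $0\le\rho<M$, and the points $b_t$ with $1\le t\le(M-1)T$ in their guide fibers. At these points $f$ is differentiable and $f\ge1=f(x^0)$. As long as only planned points are visited, $\mathtt O=1$, the level is $\gamma$, and the first cycle continues.

**Lemma 2** *The cut at a planned point keeps every other planned point. It removes all points of its own fiber within $\ell_\infty$-distance $100$.*

*Proof* On $X$, the level constraint generated at $(z',u',h')$ is

$$G(y)-\pi(u-u')\le-200+400|z-z'|^2/\theta.$$

The left side is the linearization of $G$ at $(u',h')$, where $G\ge0$. The second claim follows from (4).

Planned points have $G\le6$, so those with $z\ne z'$ are kept. Two distinct planned points in one fiber have $|u-u'|\ge r-10$. For main fibers this is clear. For guide fibers, their rounds differ modulo some $N_i$, and block $i$ must be unpinned, so it rests at different stops. Hence $\pi(u-u')\ge250$, and the point is kept. □

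**Lemma 3** *Let $t\ge0$ and $\|y-\bar y_t\|_\infty\le5$. Let $y'$ lie in a guide fiber, with $\|y'-y\|\le40$. Then the label of this fiber is that of a guide time $t'\ge1$ satisfying $|t'-t|\le33$ and $\|y'-b_{t'}\|_\infty\le100$.*

*Proof* First consider two guide times that are congruent modulo $N_1T$ but have different labels. We claim that some pinned coordinate of their guide points differs by more than $100$.

If only the third entries of the labels differ, then $h$ differs by at least $1000$. Otherwise the active block started from different stops. The two positions remain at arc distance at least $r$ on $\Gamma_i$, because both move for at least $r$ time steps and neither passes the other's starting stop. Their $\ell_\infty$-distance is then at least $r/2$, and (6) proves the claim.

Now let the fiber of $y'$ have the label of $t''$. The clocks of $\bar y_{t''}$ and $\bar y_t$ are within $\ell_\infty$-distance $50$, hence within arc distance $100$. So some $t'\equiv t''\pmod{N_1T}$ has $|t'-t|\le33$ and $\|\bar y_{t'}-\bar y_t\|_\infty\le50$. This gives $\|y'-b_{t'}\|_\infty\le100$. By the claim, $t'$ and $t''$ have the same label.

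If $-33\le t'\le0$, this label says that the clock is approaching stop $0$ while all other blocks rest at the origin. That happens only in rounds divisible by $M$, which contribute no fiber. Therefore $t'\ge1$. □

**Theorem 2** *Let $d\ge3$ and $\gamma\in(0,1)$. There are $c,\kappa_0>0$ such that the following holds for all $q\in[1,\infty]$, $\kappa\ge\kappa_0$ and $p\ge4\log_2\kappa$. There is an instance of ratio at most $\kappa$, with polyhedral fibers and $f_{\rm low}=f_{\min}$, on which Algorithm 1 with rule (2) and its tie convention makes at least*

$$c\,2^p\kappa^{(d-1)/2}$$

*oracle calls without improving on $f(x^0)$.*

*Proof* We show by induction that the algorithm visits $v_0$ in all main fibers, then the guide points of round 1 in order, then $v_1$ in all main fibers, and so on up to $v_{M-1}$.

By Lemma 2, unvisited planned points remain feasible. By Lemmas 2 and 3, at time $t$ the only guide fibers with feasible points within distance $40$ are those of guide times in $(t,t+33]$. Also, suppose that a feasible guide point differs from the current $y$ only in its pinned coordinates. Then it is the point that rule (2) prefers within its fiber. There are four cases.

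(a) *The iterate is at $v_\rho$, and some main fiber is unvisited there.* The point $v_\rho$ in that fiber is at distance at most $0.01$. The visited main fibers are at distance at least $100$, and the guide fibers at least $20$. So the next iterate is $v_\rho$ in an unvisited main fiber.

(b) *The iterate is at $v_\rho$ with $\rho<M-1$, and all main fibers have been visited there.* Put $t=\rho T$. For $10\le j\le33$, the point $b_{t+j}$ differs from $v_\rho$ only in pinned coordinates. Up to an error of norm $0.04j$, the difference is $3je-5e_h$, where $e$ is the unit direction of the next clock edge.

The function $j\mapsto\|3je-5e_h\|$ is convex, equals 5 at $j=0$, and lies in $[30,35]$ at $j=10$. Its slope beyond $10$ is therefore at least $2.5$. Thus $b_{t+10}$ is within distance $36$ and is nearer than the other candidates by more than 1. It is the next iterate.

(c) *The iterate is $b_t$ with $10\le\tau<T$.* The point $b_{t+1}$ differs from $b_t$ only in coordinates pinned at time $t+1$. Its distance, including the change of $z$, is at most $4.05$. Since $G\le0$ on $V$, (4) and (6) put the main fibers at distance at least $4.9$. Later guide fibers have clock distance at least $5.9$ in the same round, and at least $20$ in the next round. So the next iterate is $b_{t+1}$.

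(d) *The iterate is $b_{\rho T}=v_\rho+5w_\rho$.* The guide fibers are at distance at least $20$, and $v_\rho$ is within $5.1$. Every $y\in V\setminus\{v_\rho\}$ has $\langle\nabla G(v_\rho),y-v_\rho\rangle<0$. By (5), $v_\rho$ is then the unique nearest point of $V$. So the next iterate is $v_\rho$ in a main fiber.

This completes the induction, and gives at least $2^{p-1}M\ge2^{p-1-d}K^{d-1}$ calls. We have $LD=O_{d,\gamma}(K^2)$. Also $LD\ge1$, because $f$ takes the values 0 and 1 on a main fiber.

Choose $K$ as the largest even integer below $c_1\sqrt\kappa$, where $c_1=c_1(d,\gamma)$ is small. The ratio is then at most $\kappa$, and the number of labels is at most $\kappa^4/2\le2^{p-1}$, as assumed. □

## 4 Instances on a box: the $\ell_1$ and $\ell_\infty$ stability functions

For $q\in\{1,\infty\}$ the cuts themselves can steer the iterates, so guide fibers are unnecessary. The projection onto a halfspace with inner normal $\nu$ moves in a direction that is insensitive to small changes of $\nu$:

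- for $q=\infty$, if no entry of $\nu$ vanishes, the projection is unique and moves along $\operatorname{sign}\nu$;
- for $q=1$, if $\nu_j$ is the only entry of largest modulus, the projection is unique and moves along $\operatorname{sign}(\nu_j)e_j$.

In this section, implied constants depend only on $\gamma$.

### 4.1 Building a long lattice path

Put $\eta=10^{-4}$ and $B=1+2/\theta$. Let $1/\mu_j$ be the power of two in $[2j^2,4j^2)$, so that $\sum_j\mu_j<1$. Define

$$a_j=(\cos(1/j),\sin(1/j)),\qquad A\xi=\sum_j\mu_j\xi_ja_j\in\mathbb R^2.$$

**Lemma 4** *There is an integer $P=P(\gamma)$ with the following property. Let $K,E,\lambda$ be positive integers with $m:=E+2\lambda+3\le d$ and $T:=PKd^{12}\le2^{2^\lambda}$. Put $N=K^E+P$. Then there are a path $\xi^0,\dots,\xi^N$ in $\mathbb Z^m$, with steps $\pm e_j$, and vectors $s^0,\dots,s^N$ such that:*

(i) $|s^k_j|\le\eta j^{-6}$, $\ |A\xi^k|\le2$, *and* $\|\xi^k\|_\infty=O(K^2d^{12})$;

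(ii) $\langle s^k,\xi^l-\xi^k\rangle\ge-5\eta$ *for all $k,l$;*

(iii) $\langle s^k,\xi^l-\xi^k\rangle\ge B$ *whenever $|l-k|\ge P$.*

*Proof* We first build curves $\phi(t)$ and $s(t)$ with $|\phi'_j|,|s_j|\le\eta j^{-6}$ for $j\ge3$. The quantity $\langle s(t),\phi(t')-\phi(t)\rangle$ will be nonnegative, and at least $B':=B+1$ when $|t'-t|\ge P$.

*Short time differences.* Let $\alpha_i=\eta(2i+2)^{-6}$, $S_0=P$ and $S_i=\alpha_i^2S_{i-1}^2/(3B')$. Then

$$2^{-i}\log_2S_i=\log_2P-\sum_{j=1}^i2^{-j}\log_2(3B'/\alpha_j^2).$$

The series converges, so we can fix $P\ge4B'/\eta^2$ such that $S_i\ge2^{2^i}$ for all $i$. Let $T_i=\min\{S_i,T\}$. For $1\le i\le\lambda$, define coordinates $2i+1$ and $2i+2$ by

$$\phi=\alpha_iT_i\big(\cos(t/T_i),\sin(t/T_i)\big),\qquad s=-\phi/T_i.$$

They contribute $\alpha_i^2T_i(1-\cos((t'-t)/T_i))\ge0$. Since $1-\cos x\ge x^2/3$ on $[0,1]$, this is at least $B'$ when $S_{i-1}\le|t'-t|\le T_i$. These intervals cover $[P,T]$.

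*Long time differences.* Let $\psi(t)$ traverse a Hamiltonian path of $\{0,\dots,K\}^E$, spending time $T/2$ on each edge. This takes at least $N$ time units. Put $\alpha=\eta d^{-6}$ and $R=B'/\alpha$, and define the last $E+1$ coordinates by

$$\phi=R\,(2K\psi,\ |\psi|^2),\qquad s=\alpha\,(-\psi/K,\ 1).$$

Their speeds are at most $4KR/T\le\alpha$. They contribute $B'|\psi(t')-\psi(t)|^2$, which is at least $B'$ when $|t'-t|\ge T$.

*The first two coordinates.* Set $s_1=s_2=0$ and determine $\phi_1,\phi_2$ from $A\phi=0$. The angle between $a_1$ and $a_2$ is $1/2$, so $\mu_j|\phi'_j|\le\eta/\sin(1/2)$ for $j=1,2$. Hence $|\phi_j'|\le\mu_j$ for every $j$. Also $\|\phi\|_\infty=O(K^2d^{12})$.

*Rounding.* Assign to each coordinate $j$ a residue class modulo $1/\mu_j$, with all classes disjoint. This can be done greedily, because the moduli are nondecreasing powers of two and $\sum\mu_j<1$. Assign all remaining integers to coordinate 1.

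Let $\xi^0$ be a lattice point nearest to $\phi(0)$. At a time $k$ assigned to $j$, move coordinate $j$ by one unit toward $\phi_j(k)$, in either direction in case of equality. Such a move reduces an error of at most 2 to an error of at most 1. The target moves by at most 1 before the next such move. Thus $\|\xi^k-\phi(k)\|_\infty\le2$ for all $k$.

With $s^k=s(k)$, rounding changes the inner products by at most $4\eta\sum_jj^{-6}\le5\eta$. All three claims follow. □

### 4.2 Turning the path into projections

**Lemma 5** *Let $q\in\{1,\infty\}$ and, in Lemma 4, let $d=m+P+2$. There are points $y_0,\dots,y_{K^E},y_*\in\mathbb R^d$ with entries $O(K^2d^{12})$, and vectors $\nu_t$ for $t<K^E$, with the following properties, where $h_t:=\langle\nu_t,y_{t+1}-y_t\rangle$:*

(i) *$y_{t+1}$ is the unique point nearest to $y_t$ in $\{y:\langle\nu_t,y-y_t\rangle\ge h_t\}$;*

(ii) *$\langle\nu_t,y_{t'}-y_t\rangle$ is positive for $t'\ne t$, and at least $h_t$ for $t'>t$;*

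(iii) *$\langle\nu_t,y_*-y_t\rangle\ge h_t/\theta$ and $|\nu_t|/h_t=O(d^{5/2})$.*

*Proof* We adjoin a clock with $n=P+2$ coordinates, and replace each step of the lattice path by two or three moves. The point $y_*$ is the last point of the resulting sequence. Put $\varrho(t)=\operatorname{dist}(t,2n\mathbb Z)$. While the step $\xi^{k+1}-\xi^k=\sigma e_j$ is being executed, call a point *remote* if it is built from some $\xi^l$ with $|l-k|\ge P$.

*Case $q=\infty$.* The clock is $c_i(t)=\varrho(t-i)$ for $1\le i\le n$. Each coordinate changes by $\pm1$ at every move. Taking $i\equiv t\pmod n$ gives a vector $\omega_t=\pm e_i$ with

$$\langle\omega_t,c(t')-c(t)\rangle=\varrho(t'-t)\quad\text{for all }t'.$$

Let $\chi_j\in\{\pm1\}^m$ be positive exactly in its first $j$ entries, so that $\chi_j-\chi_{j-1}=2e_j$. Set $y_t=(c(t),\zeta_t)$, where $\zeta_{2k}=2\xi^k$ and $\zeta_{2k+1}=2\xi^k+\sigma\chi_j$. Then $|A\zeta_t|\le5$, and each move of $\zeta$ has the form $\sigma'\chi_{j'}$ with $\sigma'=\pm1$ and $0\le j'\le m$.

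For that move, choose the unit vector $\beta\in\mathbb R^2$ with

$$\langle\beta,a_i\rangle=\sigma'\sin\Big(\frac1i-\frac1{j'+1/2}\Big).$$

The entries of $A^\top\beta$ have the signs of $\sigma'\chi_{j'}$ and moduli at least $1/(36i^4)$. With $k=\lfloor t/2\rfloor$, put

$$\nu_t=\Big(\omega_t+\frac{c(t+1)-c(t)}{10n^2},\ \ \frac{A^\top\beta}{100}+s^k\Big).$$

Then $\operatorname{sign}\nu_t=y_{t+1}-y_t$, which proves (i).

Each of the three terms other than $\omega_t$ contributes at least $-0.1$ to $\langle\nu_t,y_{t'}-y_t\rangle$, and at most $0.1$ when $t'=t+1$. Hence

$$\langle\nu_t,y_{t'}-y_t\rangle\ge\varrho(t'-t)-0.3,\qquad0.7\le h_t\le1.3.$$

For remote points the inner product is at least $B-1\ge2$, by Lemma 4(iii). Every point with $|t'-t|\ge2$ and $\varrho(t'-t)\le1$ is remote. This proves (ii).

*Case $q=1$.* The clock runs in $\{0,1\}^n$, flipping bits $1,\dots,n$ cyclically. States that are $t$ ticks apart have Hamming distance $\varrho(t)$. The other coordinates are $\zeta_i=\mu_i\xi_i/100$. We execute a lattice step by a tick, then the move $\sigma\mu_je_j/100$ of $\zeta$, then another tick.

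Let $c$ be the clock state before a move, and let $c^+$ be the state after it. Put

$$\omega=\mathbf 1-2c,\qquad b_i=\sigma\cos(1/i-1/j),\qquad\tilde s_i=100s_i^k/\mu_i.$$

The normals of the three moves are, in order,

$$\big(\omega+\tfrac12(c^+-c),\ b+\tilde s\big),\qquad(\omega,\ 2b+\tilde s),\qquad\big(\omega+\tfrac12(c^+-c),\ -b+\tilde s\big).$$

We have $|\tilde s_i|\le0.04\,i^{-4}$ and $2|b_j|-2|b_i|\ge\min\{i,j\}^{-4}/8$ for $i\ne j$. So in each normal the moving coordinate is the only entry of largest modulus, and it has the sign of the move. This proves (i). For ticks $h_t=3/2$, and for the middle move $\mu_j/100\le h_t\le0.02$.

Since $|\langle b,\zeta\rangle|=|\langle a_j,A\xi\rangle|/100\le0.02$, the $\zeta$-part contributes at least $-0.1$ to $\langle\nu_t,y_{t'}-y_t\rangle$. For remote points it contributes at least $B-1$. The clock contributes at least the Hamming distance between the two states.

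These estimates give (ii) for remote points, for states at least two ticks away, and for every different state in the case of the middle move. They also give positivity for the preceding state. Apart from $t'=t+1$, two cases remain:

- for the first tick, $y_{t+2}$ gives $\frac32+\langle b+\tilde s,\sigma\mu_je_j\rangle/100>h_t$;
- for the second tick, $y_{t-1}$ gives $\langle b-\tilde s,\sigma\mu_je_j\rangle/100>0$.

Thus (ii) holds.

For both norms, $y_*$ is remote when $t<K^E$, and $B-1=2/\theta\ge h_t/\theta$. Also $|\nu_t|=O(\sqrt d)$ and $1/h_t=O(d^2)$. This proves (iii). □

**Theorem 3** *There is $C=C(\gamma)$ with the following property. Let $q\in\{1,\infty\}$, $p\ge0$, $d\ge2$, $\kappa\ge d^C$ and $d\ge2\log_2\log_2\kappa+2C$. There is an instance of ratio at most $\kappa$, with $X$ the product of $\{0,1\}^p$ and a cube and with $f_{\rm low}=f_{\min}$, on which Algorithm 1 with rule (2) and its tie convention makes at least*

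$$2^p\big(\kappa/d^C\big)^{d/2-\log_2\log_2\kappa-C}$$

*oracle calls without improving on $f(x^0)$. If $p=0$, the subproblems producing these calls have unique solutions.*

*Proof* Take the points of Lemma 5 and a smallest cube containing them. Define

$$F(y)=\max_{t<K^E}\Big\{1-\frac{\theta}{h_t}\langle\nu_t,y-y_t\rangle\Big\},\qquad f(z,y)=\max\Big\{0,\ F(y)+\sum_{j=1}^p(z_j^2-z_j)\Big\}.$$

Since $F(y_*)\le0$, we have $f_{\min}=0$. For $t<K^E$, only the $t$th piece of $F$ is active at $y_t$. Hence $f(z,y_t)=1$, and the subgradient there is unique. Take $f_{\rm low}=0$, $\varepsilon=1/2$ and $x^0=(0,y_0)$. Dilate the $y$-space so that $\|y_{t+1}-y_t\|>p$ for all $t$.

On its own fiber, the cut at $(z,y_t)$ with level $\gamma$ is the halfspace of Lemma 5(i). On the other fibers the cut is lower by at least 1, so it keeps $y_t$. By Lemma 5(ii), it keeps all later points in all fibers.

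Rule (2) therefore visits $y_t$ in each of the $2^p$ fibers. It then moves to $y_{t+1}$, by Lemma 5(i). This gives $2^pK^E$ calls, with unique solutions when $p=0$.

It remains to choose the parameters. We have $LD\ge1$, and both $LD/\varepsilon$ and $T$ are at most $C_1K^2d^{15}$ for some $C_1=C_1(\gamma)$. Set

$$K=\big\lfloor(\kappa/(C_1d^{15}))^{1/2}\big\rfloor,\qquad\lambda=\lceil\log_2\log_2\kappa\rceil,\qquad E=d-P-5-2\lambda.$$

Then the ratio is at most $\kappa$, and $T\le\kappa\le2^{2^\lambda}$. For $C$ large enough we have $K\ge(\kappa/d^C)^{1/2}\ge1$, $E\ge1$ and $E/2\ge d/2-\log_2\log_2\kappa-C$. The result follows. □

**Remark 2** If $d\to\infty$, $\log\kappa/\log d\to\infty$ and $\log\log\kappa=o(d)$, Theorems 1 and 3 both give $2^p\kappa^{(1/2+o(1))d}$. For $p=0$ and $\kappa=d^{2C}$, the two polyhedral variants need $d^{\Omega(d)}$ calls. The Euclidean method of [9] solves the same instances with polynomially many. □

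## 5 Concluding remarks

For fixed $d\ge3$, large $\kappa$ and $p\ge4\log_2\kappa$, we have determined the worst-case number of oracle calls of the current iterate rule on problem (1). It is $\Theta(2^p\kappa^{(d-1)/2})$ in every $\ell_q$-norm, with the stated tie convention. In this range, no analysis of these variants can improve by more than a constant factor on the guarantee for an arbitrary point of the level set. That guarantee also covers the unregularized cutting-plane variant tested in [5]. For the $\ell_1$ and $\ell_\infty$ norms, Theorem 3 shows that the difficulty is already present in continuous problems.

These worst-case statements do not contradict the savings observed in [5]. They show that the choice of center affects the order of the complexity, since a Euclidean center kept fixed during each cycle gives $O(2^p\kappa^2)$ calls.

We have not determined the exact order for $p<4\log_2\kappa$. Our lower bounds also do not address the other center rules or the doubly stabilized subproblem of [5].
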